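# THE FREEZING FRONT: A GLOBAL ACCURACY–ENTROPY LAW FOR TOKEN-LEVEL GRPO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In reinforcement learning with verifiable rewards (RLVR), accuracy $R$ is observed to follow a shifted exponential in token entropy $H$. Existing derivations concern the entropy of a distribution over whole solutions and hold on restricted windows. We derive a global relation for token entropy itself, under group relative policy optimization (GRPO) with one logit per prefix and token. The base model is an arbitrary autoregressive distribution, and we assume that no single token raises its chance of success by much. We prove that the trained policy has a sharp front. It emits a prefix of logarithmic entropy until the base model's success probability from that prefix reaches the current accuracy, and then it continues as the base model. For responses of length $T$ and per-token gains $O(1/T)$, the error vanishes at all training times $e^{o(T)}$. The theorem covers the population flow and sampled groups of any size at sufficiently small learning rates. Consequently, if the base model's success probability and remaining entropy follow a curve along error-free responses, training follows the same curve. Stationary tasks give $R=b-ae^{cH}$ with explicit coefficients, and verifiers with an error budget give sigmoids. Under a unique-leader condition, the flow traverses the whole curve in polynomial time. On the concave exponential tasks, no tabular method with subexponentially many rollouts obtains a better trade-off.

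## 1 INTRODUCTION

Cui et al. (2025) found that RLVR runs are well described by $R=b-ae^{H}$, where $H$ is the average next-token entropy. They read this as an exchange of entropy for accuracy, with a predictable ceiling at $H=0$. The observation raises three questions. Why should token entropy determine accuracy at all? What fixes the shape of the curve? Can another training rule avoid the exchange?

Anonymous (2026) studies a model of GRPO (Shao et al., 2024) with one logit per solution mode. In that model an initial leader takes all correct mass, and exponential or logistic curves are accurate on windows where a certain slope is nearly constant. That paper also shows that mode entropy does not determine token entropy, so the relation observed in training logs is left unexplained.

We train the logits of the prefix tree directly and consider long responses. The policy then freezes from left to right, and the frozen region ends on a level set of the *base* model's value function. Entropy measures how much of the response is still unfrozen. Accuracy measures how much the frozen part helps the base model. Both are functions of the position of one front, and eliminating that position gives the accuracy–entropy law.

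**Relation to prior work.** Mode-level concentration is analyzed by Rad et al. (2026b), Lochab et al. (2026), and d'Aliberti et al. (2026). Anonymous (2026) lifts the mode-level solution to a prefix tree, but the parameters there remain attached to leaves, which gives different dynamics. The closest derivation of an exponential law is due to Liu (2026). It treats an exponential tilt of a uniform distribution over strategies in an intermediate regime, and it is explicitly not a statement about tokens. Measurements that locate RLVR's changes near the start of responses (Meng et al., 2026; Wei et al., 2026; Zhou & Li, 2026) are qualitatively consistent with a front. Our proofs use two known ideas: softmax policy gradient improves the value of every state (Agarwal et al., 2021), and reciprocal weights simplify its flow (Rad et al., 2026b). Exponential slowdowns of softmax policy gradient are known from Li et al. (2021).

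**Contributions.**

- **We prove that token-level GRPO has a sharp front on a level set of the base value.** No symmetry, Markov, or genericity assumption is needed (Section 3).
- **We derive global relations between accuracy and token entropy.** The curve is computed from the base model. We obtain the shifted exponential and identify its coefficients (Section 4).
- **We show that the curve is attained and can be optimal.** A unique leader gives polynomial traversal time, and concave curves bound all tabular methods with subexponentially many rollouts (Sections 5–6).

## 2 Prefix trees and the token-level GRPO flow

Fix a prompt. A response $X$ has $T\ge2$ tokens, and the base model has next-token probabilities $q(a\mid h)$. We keep only prefixes of positive base probability. Each has at most $k$ children, where $k\ge2$, and every retained edge has probability at least $q_{\min}$. We write $g\preceq h$ when $g$ is a prefix of $h$. The verifier returns a binary reward with success probability $r(X)$; deterministic verifiers have $r(X)\in\{0,1\}$.

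The trained policy is

$$\pi(a\mid h)=\frac{q(a\mid h)e^{\phi_{h,a}}}{Z_h},\qquad \phi(0)=0, \tag{2.1}$$

where $Z_h$ normalizes. Let $m_h$ be the probability of reaching $h$, and let $V_h=\mathbb E_\pi[r(X)\mid h]$. Writing $\operatorname{Ent}$ for Shannon entropy in nats, accuracy and token entropy are

$$R=V_\varnothing,\qquad H=\frac1T\sum_h m_h\operatorname{Ent}\big(\pi(\cdot\mid h)\big)=\frac1T\operatorname{Ent}_\pi(X). \tag{2.2}$$

Their counterparts for the base model, started from a prefix $h$, are

$$v(h)=\mathbb E_q[r(X)\mid h],\qquad \mathcal H(h)=\frac1T\operatorname{Ent}_q(X\mid h). \tag{2.3}$$

We call $v(h)$ the base value. Neither quantity in (2.3) involves training.

Sampled GRPO draws $G\ge2$ responses and standardizes their rewards by the group mean and standard deviation. The resulting advantages $\widehat A_i$ are set to zero in unanimous groups. With one on-policy update per group and no regularization,

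$$\phi\leftarrow\phi+\frac\eta G\sum_{i=1}^G\widehat A_i\nabla\log\pi(X_i). \tag{2.4}$$

The mean increment is $\eta\kappa(R)\nabla R$ with $\kappa\ge1$ (Appendix A.1). We assign duration $\eta\kappa(R)$ to each step, so at most $t/\eta$ steps are completed by time $t$. The corresponding population flow is

$$\dot\phi_{h,a}=\frac{\partial R}{\partial\phi_{h,a}}=m_{ha}(V_{ha}-V_h). \tag{2.5}$$

The *exposure* of a prefix is the training time spent there:

$$s_h(t)=\int_0^t m_h(u)\,\mathrm du .$$

On the logits at and below $h$, we have $\nabla R=m_h\nabla V_h$. Under (2.5), each subtree therefore follows its own gradient flow, with its exposure as the clock.

## 3 The freezing front

Let $\mu_h=1-\max_a q(a\mid h)$ measure the base model's uncertainty at $h$.

**Assumption 3.1** (Diffuse credit). For some $\delta\in[1/T,1]$, every edge satisfies

$$v(ha)-v(h)\le\delta\mu_h. \tag{3.1}$$

The condition is one-sided. A single token may ruin a response, but success has to accumulate over many tokens. We call an edge a *$\beta$-slip* if $v(ha)\le v(h)-\beta$.

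Fix a training horizon $t_\star\ge1$ and put

$$\Gamma=k\log(1+2t_\star/q_{\min}),\qquad \varepsilon=\delta\sqrt{T\Gamma}. \tag{3.2}$$

At time $t$, draw $X\sim\pi$. Its *frozen prefix* $Y$ is its shortest prefix with exposure at most $1/(200\delta T)$, or $X$ itself if there is none. The *front* is the set of possible values of $Y$. Unless stated otherwise, $C$ denotes an absolute constant.

**Theorem 3.2** (The front is a level set). *Under Assumption 3.1, the following hold along (2.5) at every $t\le t_\star$.*

(a) *The frozen prefix takes at most $201kT^2t_\star$ values.*

(b) *Beyond the front, the policy is close to the base model:*

$$\left|\log\frac{\pi(X\mid Y)}{q(X\mid Y)}\right|\le\frac1T,\qquad \big|H-\mathbb E\,\mathcal H(Y)\big|\le\frac{C\log(kTt_\star)}T. \tag{3.3}$$

(c) *The base value on the front is the current accuracy: $v(Y)\le R+C\varepsilon$ always, and*

$$\mathbb E\,|v(Y)-R|\le C\varepsilon. \tag{3.4}$$

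(d) *For every $\beta\in(0,1]$, the frozen prefix contains a $\beta$-slip with probability at most $C\varepsilon/\beta$.*

*For sampled GRPO with any $G\ge2$, the same statements hold simultaneously for all $t\le t_\star$, with probability at least $1-\xi$ over training, provided $\eta^{-1}\ge Ck^2t_\star^3T^6\log(k^T/\xi)$.*

Suppose $k$ is fixed and $\delta=O(1/T)$. If $t_\star$ and $1/q_{\min}$ are polynomial in $T$, then $\varepsilon=O(\sqrt{\log T/T})$, and a polynomially small learning rate suffices. More generally, $\varepsilon\to0$ whenever $\log(t_\star/q_{\min})=o(T)$.

**Proof sketch.** Exposures at each depth sum to $t$, so few prefixes can be trained. This leads to (a) and (b). Those parts alone would permit a mixture of fully frozen and untouched responses, and entropy would then fail to determine accuracy. The main step rules out such mixtures. For every verifier and base model, the flow satisfies the *exposure inequality*

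$$\big(v(h)-R(t)\big)\,s_h(t)\le|h|\,\Gamma. \tag{3.5}$$

To prove it, we integrate the excess of $V_h$ over $R(t)$ against exposure. Since values are monotone, this integral grows along an edge by at most one logit increment, and logits have range at most $\Gamma$. Thus a branch whose base value exceeds the current accuracy has had little exposure. Diffuse credit implies that little exposure freezes only a short continuation, which gives the upper bound in (c). Finally, $\mathbb E\,v(Y)\approx R$, so the upper bound forces concentration. Appendix A gives the full proof.

## 4 From the front to global accuracy–entropy relations

### 4.1 Training follows a curve of the base model

**Theorem 4.1** (Global accuracy–entropy law). *In the setting of Theorem 3.2, let $\Phi:[0,1]\to[0,\log k]$ be $L$-Lipschitz and let $\beta\in(0,1]$. Suppose $|\mathcal H(h)-\Phi(v(h))|\le\zeta$ for every prefix without a $\beta$-slip. Then, for all $t\le t_\star$,*

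$$\big|H(t)-\Phi(R(t))\big|\le\zeta+C\varepsilon\Big(L+\frac{\log k}\beta\Big)+\frac{C\log(kTt_\star)}T. \tag{4.1}$$

**Derivation.** The left side is at most

$$\big|H-\mathbb E\,\mathcal H(Y)\big|+\mathbb E\big|\mathcal H(Y)-\Phi(v(Y))\big|+L\,\mathbb E|v(Y)-R| .$$

The integrand in the middle term is at most $\zeta$ if $Y$ has no $\beta$-slip, and at most $\log k$ otherwise. Apply parts (b), (d), and (c), respectively. ∎

The hypothesis describes how the untrained model's success probability and remaining entropy change *along a response*. The conclusion gives the same relation *across training steps*.

We call a sequence of tasks with $T\to\infty$ *regular* if $k$ is fixed, $\delta=O(1/T)$, $\log(t_\star/q_{\min})=o(T)$, and the following hold uniformly in $h$.

1. The base model has an entropy rate $H_0>0$, meaning $\mathcal H(h)=(1-|h|/T)H_0+o(1)$.
2. For some $\beta$ with $\varepsilon/\beta\to0$, prefixes without a $\beta$-slip satisfy $v(h)=F(|h|/T)+o(1)$, where $F$ is continuous and strictly increasing on $[0,1]$.

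Thus $F(x)$ is the base model's accuracy when a fraction $x$ of the response is supplied without slips. We set $F(x)=F(0)$ for $x<0$ and write $R_0=F(0)$.

**Corollary 4.2** (Entropy locates the front). *For regular tasks, uniformly in $t\le t_\star$,*

$$R=F(1-H/H_0)+o(1),\qquad |Y|/T=1-H/H_0+o(1)\ \text{ in probability}. \tag{4.2}$$

**Derivation.** Parts (c) and (d) give $F(|Y|/T)=R+o(1)$ in probability. Since $F^{-1}$ is uniformly continuous, $|Y|/T$ concentrates at some $x\in[0,1]$ with $F(x)=R+o(1)$. Part (b) then gives $H=(1-x)H_0+o(1)$. ∎

### 4.2 Exponential and sigmoid laws

Call a task *stationary* if slip-free prefixes of length $n$ share a value $v_n$, and $v_{n+1}=\alpha+\rho v_n$ with coefficients independent of $n$. This recursion arises when the task remaining after one such token is a copy of the original, up to an affine change of reward. Write $\rho=e^{-\gamma/T}$ and $\alpha=(1-\rho)b$, with $\gamma\ne0$ and $b$ fixed. Solving the recursion gives $F(x)=b-(b-R_0)e^{-\gamma x}$, and (4.2) becomes the following statement.

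**Corollary 4.3** (The shifted exponential). *For regular stationary tasks, uniformly in $t\le t_\star$,*

$$R=b-ae^{cH}+o(1),\qquad c=\frac\gamma{H_0},\qquad a=(b-R_0)e^{-\gamma}. \tag{4.3}$$

The exponential has two sources. The front makes entropy linear in the number of frozen tokens, and stationarity makes $b-v_n$ geometric in that number. The ceiling $b-a$ is the value of a complete slip-free response. Equation (4.3) is the free-slope form that Anonymous (2026) finds preferred on 27 of 41 published curves. Unit slope corresponds to the special case $\gamma=H_0$.

For concrete examples, take any base model with an entropy rate, fixed $k$, $\log(1/q_{\min})=o(T)$, and $\mu_h\ge\mu$ for a constant $\mu>0$. At each prefix, let tokens of total base probability $p=\lambda/T$ be *errors*, and call the others *sound*. The probabilities may otherwise depend arbitrarily on the prefix.

**First-error tasks.** Let $F:[0,1]\to(0,1]$ be continuously differentiable with $0<F'\le\lambda F$. An error-free response succeeds with probability $F(1)$. A response whose first error is token $n+1$ succeeds with probability

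$$g_n=F\big(\tfrac{n+1}T\big)-\frac1p\Big[F\big(\tfrac{n+1}T\big)-F\big(\tfrac nT\big)\Big]\in[0,1].$$

Backward induction gives $v_n=F(n/T)$. Sound tokens raise the base value by $O(1/T)$, and a first error lowers it by at least $(1-p)\min F'/\lambda$. These tasks are therefore regular.

The choice $F(x)=1-\frac\lambda{\lambda+\gamma}e^{-\gamma x}$ with $\gamma>0$ gives $g_n=1-e^{-\gamma n/T}+o(1)$. Here the essential reasoning ends at a memoryless random time, and an error is fatal only if it comes earlier. This task obeys (4.3) with the concave shape reported by Cui et al. (2025). For suitable $\lambda$, the construction also realizes every smooth positive $F$ with $F'>0$, including logistic curves. Hence no single curve can be a property of GRPO alone.

**Error budgets.** Let a deterministic verifier accept exactly the responses with at most $j$ errors, for fixed $j$. A sound token raises the base value by at most $p$. Error-free prefixes have $F(x)=\Pr[\operatorname{Poisson}(\lambda(1-x))\le j]$.

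Take $\beta=\sqrt\varepsilon$. A first error that is not a $\beta$-slip must occur in the last $o(T)$ positions, where $F=1-o(1)$. At most $j+1$ errors can lower the value, so a prefix containing such an error and no $\beta$-slip still has value $1-o(1)$. The task is regular, and

$$R=\Pr[\operatorname{Poisson}(\lambda H/H_0)\le j]+o(1). \tag{4.4}$$

For $1\le j<\lambda$ this is a saturating sigmoid. For $j=0$, where every error is fatal, it is the parameter-free law $R=R_0^{H/H_0}+o(1)$.

## 5 Front speed and solution diversity

Section 4 says where the policy lies at any subexponential time. The next result shows that the flow moves through the whole curve under a token-level version of the unique-leader condition of Anonymous (2026).

**Theorem 5.1** (Polynomial traversal). *Suppose errors have total probability $p=\lambda/T\le1/2$ at each error-free prefix, $r(X)$ depends only on the position of the first error, and every first error is a $\beta$-slip. Suppose that, at error-free prefixes, the sorted lists of sound and of error probabilities depend only on the prefix length. Finally, suppose each such prefix has a sound leader $*$ with $q(a\mid h)\le(1-\nu)q(*\mid h)$ for all other sound $a$, where $\nu\in(0,1)$. Along (2.5),*

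$$\Pr[\text{the first }n\text{ tokens are the leaders}]\ge1-C'n\sqrt{T/t}, \tag{5.1}$$

*where $C'$ depends only on $k,\lambda,\beta,\nu$.*

The proof is in Appendix B. For first-error tasks satisfying these conditions, (5.1) gives $R=F(1)+o(1)$ at $t=T^4$. Since $R$ is continuous, the flow traverses all of (4.2).

**Solution families collapse first.** In the same tasks, take $t=T^{3/2}$. The first $o(T^{1/4})$ tokens are already deterministic with probability $1-o(1)$. Any classification of correct solutions by these opening tokens has therefore collapsed to one family. Yet (A.6) gives $|Y|=O(\sqrt T)$, so $H=H_0+o(1)$ and $R=R_0+o(1)$.

**Token entropy can rebound.** Let every error be fatal, and let the base model repeat a single token after an error. At error-free prefixes, keep $\mu_h\ge\mu$ and let the next-token entropy be $\sigma(|h|/T)+o(1)$ for a continuous function $\sigma$. Theorem 4.1 gives the curve

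$$R=e^{-\lambda(1-x)}+o(1),\qquad H=\int_x^1\sigma(y)e^{-\lambda(y-x)}\,\mathrm dy+o(1).$$

For $x<1$, the integral is asymptotic to $\sigma(x)/\lambda$ as $\lambda$ grows. If $\sigma$ dips and later exceeds $\sigma(0)$, then for large $\lambda$ so does token entropy during training. Under Theorem 5.1, the opening stays collapsed throughout. Anonymous (2026) observes a similar separation; this example shows that unmodified GRPO can produce one.

**The time restriction is necessary.** Take an i.i.d. base model with $K\ge2$ equally likely sound tokens and fatal errors. The flow preserves the tie, so $m_h\le K^{-|h|}$ on error-free prefixes. The frozen prefix then has length $O(\log(Tt_\star))$ with probability $1-o(1)$, and accuracy does not improve in subexponential time.

On the other hand, error logits fall and sound logits rise, so each correct response keeps probability at least $((1-p)/K)^T$. Applying (3.5) to such a response gives $R=1-o(1)$ at a time $e^{O(T)}$. At that time $H=\log K+o(1)=H_0+o(1)$. Thus (4.2) can fail at exponential times.

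## 6 Implications for entropy control

**Proposition 6.1** (The curve is a frontier). *Consider regular tasks with concave $F$ and $v(h)\le F(|h|/T)+o(1)$ uniformly over all prefixes. Every policy that differs from the base model at $e^{o(T)}$ prefixes satisfies*

$$R\le F(1-H/H_0)+o(1). \tag{6.1}$$

**Derivation.** Let $Y'$ be the shortest prefix of $X$ whose subtree contains no modified prefix. It takes $e^{o(T)}$ values, and the continuation has exactly the base distribution. The entropy chain rule gives $H=H_0(1-\mathbb E|Y'|/T)+o(1)$. Jensen's inequality gives $R=\mathbb E\,v(Y')\le F(\mathbb E|Y'|/T)+o(1)$. ∎

The hypotheses hold for all first-error tasks with concave $F$, including the concave shifted exponentials. A method that updates only sampled prefixes changes at most $T$ of them per rollout. The bound therefore covers entropy bonuses and KL penalties evaluated on rollouts, clipping variants, and the anti-collision bonus of Rad et al. (2026a). By Corollary 4.2, unmodified GRPO already attains it. In this model, such interventions cannot buy more accuracy at a given token entropy.

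## 7 Discussion

The results give one mechanism for the existence, shape, and optimality of an accuracy–entropy curve. They also suggest a test. One can estimate $F$ by completing correct prefixes with the base model, then compare $F(1-H/H_0)$ with a training run. We have not run this experiment.

Our model has independent logits across prefixes and measures accuracy on a training prompt, whereas published curves average over held-out prompts. Li (2026) finds that early entropy loss in neural training comes mostly from changes in which prefixes are visited, but that changes at fixed prefixes come mostly from shared parameters. The latter effect is outside our model, and sharing can evade Proposition 6.1.

Theorem 3.2 allows arbitrary prefix dependence and sampling noise. Polynomial traversal is proved only for the population flow under the conditions of Theorem 5.1. Whether it holds for generic base models remains open.

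# A PROOF OF THE FRONT THEOREM

### A.1 Setup and sampling error

We treat the flow and sampled GRPO together. For the latter, $\phi$ is held constant during each step and updated at its end. Define

$$\bar\phi_{h,a}(t)=\int_0^t(V_{ha}-V_h)\,\mathrm ds_{ha},\qquad \bar V_h(t)=v(h)+\int_0^t\|\nabla V_h\|_2^2\,\mathrm ds_h .$$

Both are continuous, $\bar V_h$ is nondecreasing, and $\sum_a\bar\phi_{h,a}=0$. Along the flow, $\bar\phi=\phi$ and $\bar V=V$. Set $\omega=1/(10t_\star T^2)$. We will use only that, for every $h$ and all $t\le t_\star$,

$$\|\phi_h-\bar\phi_h\|_1\le\omega,\qquad |V_h-\bar V_h|\le\omega. \tag{A.1}$$

**Lemma A.1** (Sampling). *Sampled GRPO satisfies (A.1) with probability at least $1-\xi$ if*

$$\eta\le\frac{\omega^2}{128k^2t_\star T^2\log(8k^T/\xi)}.$$

*Proof.* Let $J\sim\operatorname{Binomial}(G-1,R)$ count the successes among the other responses in a group. A success has advantage $\sqrt{(G-1-J)/(J+1)}$, and a failure has advantage $-\sqrt{J/(G-J)}$. Since $\mathbb E\nabla\log\pi(X)=0$, the mean increment is $\eta\kappa(R)\nabla R$, where

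$$\kappa(R)=\mathbb E\left[\sqrt{\frac{G-1-J}{J+1}}+\sqrt{\frac J{G-J}}\right]\ge\mathbb E\left[\sqrt{1-\frac J{G-1}}+\sqrt{\frac J{G-1}}\right]\ge1 .$$

We have $G^{-1}\sum_i|\widehat A_i|\le1$ and $\|\nabla\log\pi(X)\|_1\le2T$. Each increment $\Delta\phi$ thus has $\|\Delta\phi\|_1\le2\eta T$. All first and second partial derivatives of $\log\pi(X\mid h)$ are bounded by one in absolute value. Those of $V_h$ are therefore bounded by one and two, respectively, and

$$\big|\Delta V_h-\langle\nabla V_h,\Delta\phi\rangle\big|\le4\eta^2T^2,\qquad |\langle\nabla V_h,\Delta\phi\rangle|\le2\eta T .$$

The conditional means of $\Delta\phi_{h,a}$ and $\langle\nabla V_h,\Delta\phi\rangle$ are exactly the increments of $\bar\phi_{h,a}$ and $\bar V_h$ over the step. Subtracting these means and summing gives at most $4k^T$ martingales, each with increments bounded by $4\eta T$.

For a martingale started at zero with increments bounded by $d$, the maximal Azuma–Hoeffding inequality (Hoeffding, 1963) states that $\Pr[\max_{i\le n}|M_i|\ge x]\le2e^{-x^2/(2nd^2)}$. Apply it with $n=\lfloor t_\star/\eta\rfloor$ and $x=\omega/(2k)$. With probability at least $1-\xi$, all the martingales stay within $\omega/(2k)$ of zero. The accumulated Taylor error is at most $4\eta t_\star T^2\le\omega/4$. Within a step, each barred quantity changes by at most $2\eta T\le\omega/(2k)$. Adding these bounds gives (A.1). ∎

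The rest of this appendix is deterministic and assumes (A.1).

### A.2 The exposure inequality

**Lemma A.2** (Logit range). *On $[0,t_\star]$, each $\bar\phi_{h,a}$ stays in an interval of length $\Gamma$ containing zero.*

*Proof.* Some coordinate of $\bar\phi_h$ is nonnegative, so $Z_h\ge q_{\min}e^{-\omega}$. Values lie in $[0,1]$, and hence

$$\frac{\mathrm d}{\mathrm dt}e^{-\bar\phi_{h,a}}\le e^{-\bar\phi_{h,a}}\pi(a\mid h)\le\frac{e^{2\omega}}{q_{\min}}\le\frac2{q_{\min}} .$$

Thus every coordinate is at least $-\Gamma/k$. The coordinates sum to zero, so each is at most $(k-1)\Gamma/k$. ∎

**Lemma A.3** (Exposure inequality). *For every prefix $h$ and every $t\le t_\star$,*

$$\big(v(h)-R(t)-\omega\big)s_h(t)\le|h|(\Gamma+2\omega t)\le2T\Gamma. \tag{A.2}$$

*Proof.* Fix $t$, let $\ell=\bar V_\varnothing(t)\le R(t)+\omega$, and define

$$f_h=\int_0^t(\bar V_h-\ell)_+\,\mathrm ds_h .$$

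Monotonicity of $\bar V_\varnothing$ gives $f_\varnothing=0$. For an edge $(h,a)$, the set $I=\{u\le t:\bar V_{ha}(u)>\ell\}$ is an interval, because $\bar V_{ha}$ is nondecreasing. We have

$$f_{ha}=\int_I(\bar V_{ha}-\bar V_h)\,\mathrm ds_{ha}+\int_I(\bar V_h-\ell)\,\mathrm ds_{ha}.$$

By (A.1), the first integral is within $2\omega t$ of the increment of $\bar\phi_{h,a}$ over $I$. Lemma A.2 bounds that increment by $\Gamma$. The second integral is at most $f_h$, since $m_{ha}\le m_h$.

Summing along the path from the root gives $f_h\le|h|(\Gamma+2\omega t)$. On the other hand, $\bar V_h\ge v(h)$ gives $f_h\ge(v(h)-\ell)s_h(t)$. ∎

For the flow, the same proof with $\omega=0$ gives (3.5). Assumption 3.1 has not been used so far.

### A.3 Prefixes with little exposure

Write $s_0=1/(200\delta)$ and $W_h=V_h-v(h)$.

**Lemma A.4** (Speed limit). *At any time $t\le t_\star$ with $s_h\le s_0$,*

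$$|W_h|\le200\delta^2s_h+4(T-|h|)\omega\le2\delta, \tag{A.3}$$

*and, if $h$ is not a complete response,*

$$\|\phi_h\|_1\le24\delta\mu_hs_h+\omega. \tag{A.4}$$

*At all times $t\le t_\star$, every edge satisfies*

$$s_{ha}\le s_h-\tfrac12\mu_h\min(s_h,s_0). \tag{A.5}$$

*Proof.* The second inequality in (A.3) holds because $4T\omega\le1/T\le\delta$. For the other claims, we induct upward from complete responses, where $W_h=0$.

Fix $h$ and consider the period during which $s_h\le s_0$. Each child has $s_{ha}\le s_0$, so $|W_{ha}|\le2\delta$ by induction. Abbreviate $q_a=q(a\mid h)$, $\pi_a=\pi(a\mid h)$, and $d_a=v(ha)-v(h)$. Since $\sum_aq_ad_a=0$, Assumption 3.1 gives

$$\sum_aq_a|d_a|\le2\delta\mu_h .$$

Also $|\log(\pi_a/q_a)|\le\|\phi_h\|_1$, because $\log Z_h$ lies between the smallest and largest coordinates of $\phi_h$.

As long as $\|\bar\phi_h\|_1\le1/4$, we have $\|\phi_h\|_1\le1/2$. Then $q_a/2\le\pi_a\le2q_a$ and $|\pi_a-q_a|\le2q_a\|\phi_h\|_1$. Let $a_0$ maximize $q_a$. Mean absolute deviation about the mean is at most twice that about any constant. Using the constant $v(h)+W_{ha_0}$,

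$$\sum_a\pi_a|V_{ha}-V_h|\le2\Big(\sum_a\pi_a|d_a|+4\delta\sum_{a\ne a_0}\pi_a\Big)\le24\delta\mu_h .$$

Integration gives $\|\bar\phi_h\|_1\le24\delta\mu_hs_h\le0.12$. By continuity, the threshold $1/4$ is never reached during this period. This proves (A.4).

During the same period, $1-\pi_a\ge(1-q_a)/2\ge\mu_h/2$ for every $a$. Afterwards $s_h-s_{ha}$ cannot decrease. This proves (A.5).

Finally, $W_h=\sum_a(\pi_a-q_a)d_a+\sum_a\pi_aW_{ha}$. The first sum has absolute value at most $4\delta\mu_h\|\phi_h\|_1\le96\delta^2\mu_hs_h+4\omega$. By induction and (A.5), the second has absolute value at most

$$200\delta^2(1-\mu_h/2)s_h+4(T-|h|-1)\omega .$$

Adding the two bounds proves (A.3). ∎

### A.4 Proof of Theorem 3.2

Fix $t\le t_\star$, and let $s_1=s_0/T$ be the threshold defining $Y$. Since $\Gamma\ge2$, we have $\omega\le\delta\le\varepsilon$ and $\delta(2\log T+2)\le4\varepsilon$.

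**Part (a).** Exposures at each depth sum to $t$. At most $Tt/s_1$ incomplete prefixes therefore have exposure above $s_1$. The frozen prefix is the root or a child of one of them. It takes at most $1+kTt/s_1\le201kT^2t_\star$ values.

**Part (b).** If $Y\ne X$, then $s_Y\le s_1$, and telescoping (A.5) gives $\sum_{Y\preceq h\prec X}\mu_hs_h\le2s_1$. By (A.4),

$$\left|\log\frac{\pi(X\mid Y)}{q(X\mid Y)}\right|\le48\delta s_1+T\omega\le\frac1T .$$

The bound is trivial if $Y=X$. Write $P$ and $Q$ for the trained and base distributions of the continuation. Then $|P-Q|\le2Q/T$ pointwise, so

$$|\operatorname{Ent}(P)-\operatorname{Ent}(Q)|\le\sum|P-Q|\log\frac1Q+\frac1T\le2\log k+1 .$$

The front is prefix-free, so conditioning on $Y=h$ is the same as conditioning on reaching $h$. The chain rule gives $TH=\operatorname{Ent}(Y)+\operatorname{Ent}_\pi(X\mid Y)$. Bounding $\operatorname{Ent}(Y)$ by part (a) yields (3.3).

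**Part (c).** For $s\ge s_1$, let

$$\psi(s)=\int_{s_1}^s\frac{\mathrm du}{\min(u,s_0)},\qquad 0\le\psi(s)\le\frac s{s_0}+\log T .$$

All strict prefixes of $Y$ have exposure above $s_1$. On an edge between two of them, (A.5) gives $\psi(s_h)-\psi(s_{ha})\ge\mu_h/2$. Bounding the uncertainty at the parent of $Y$ by one, we obtain, for every $g\preceq Y$,

$$\sum_{g\preceq h\prec Y}\mu_h\le400\delta s_g+2\log T+1. \tag{A.6}$$

Assumption 3.1 then gives, whenever $g\preceq h\preceq Y$,

$$v(h)\le v(g)+400\delta^2s_g+\delta(2\log T+1). \tag{A.7}$$

Let $h\preceq Y$ have $v(h)>R+2\varepsilon$, and let $g$ be its shortest prefix with this property. It is not the root, because $v(\varnothing)\le\bar V_\varnothing\le R+\omega$. Hence $v(g)\le R+2\varepsilon+\delta$. Lemma A.3 gives $s_g\le2T\Gamma/\varepsilon$, so $400\delta^2s_g\le800\varepsilon$. By (A.7),

$$v(h)\le R+806\varepsilon\qquad\text{for every }h\preceq Y. \tag{A.8}$$

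The tower property gives $\mathbb E\,V_Y=R$. Moreover $|V_Y-v(Y)|\le2\delta$, by (A.3) or because $Y$ is a complete response. Thus

$$D=R+806\varepsilon-v(Y)\quad\text{satisfies}\quad D\ge0,\qquad \mathbb E\,D\le808\varepsilon. \tag{A.9}$$

Since $|v(Y)-R|\le D+806\varepsilon$, this proves (c).

**Part (d).** We may assume $\beta>400\varepsilon$. Then $\varepsilon<1$, which together with $\delta\ge1/T$ implies $\Gamma\le T$. Hence $\delta\Gamma\le\varepsilon$.

Let $(h,a)$ be a $\beta$-slip. While $s_{ha}\le s_0$, (A.3) and $V_h\ge v(h)-\omega$ give

$$V_{ha}-V_h\le-\beta+2\delta+\omega\le-\beta/2 .$$

During this period $\bar\phi_{h,a}\le-\beta s_{ha}/2$, so Lemma A.2 gives $s_{ha}\le2\Gamma/\beta<s_0$. By continuity, $s_{ha}$ never reaches $s_0$.

If $ha\preceq Y$, apply (A.7) with $g=ha$ to get $v(Y)\le v(h)-\beta+5\varepsilon$. Combined with (A.8), this gives $D\ge\beta/2$. Markov's inequality and (A.9) bound the probability of this event by $1616\varepsilon/\beta$. ∎

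# B PROOF OF POLYNOMIAL TRAVERSAL

Constants in this appendix depend only on $k,\lambda,\beta,\nu$. Fix an error-free prefix $h$ with $|h|<T$, and use $s=s_h$ as time. Write $w_a=q(a\mid h)e^{\phi_{h,a}}$, $Z=\sum_aw_a$, and $w=w_*$.

**The leader stays ahead.** Values are constant below a first error, so the logits there do not move and do not affect the other logits. With these subtrees removed, the sound children of $h$ have isomorphic subtrees. Each follows its own gradient flow, so $V_{ha}=Q(s_{ha})$ for one nondecreasing function $Q$ shared by all sound $a$. In reciprocal weights, (2.5) reads

$$\frac{\mathrm d}{\mathrm ds}\frac1{w_a}=\frac{V_h-V_{ha}}Z .$$

For sound $a\ne*$, it follows that

$$\frac{\mathrm d}{\mathrm ds}\Big(\frac1{w_a}-\frac1w\Big)=\frac{Q(s_{h*})-Q(s_{ha})}Z .$$

As long as $w>w_a$ has held, we have $s_{h*}\ge s_{ha}$, so the right side is nonnegative. The initial gap therefore never shrinks. Consequently $V_{h*}\ge V_{ha}$ and $1/w_a\ge1/q_a-1/q_*\ge\nu/q_a$ at all times.

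All error children have one constant value $g$, and $\Delta=V_h-g\ge v(h)-g\ge\beta$. Their weights decrease. Summing the bounds on all weights other than $w$ gives

$$Z\le w+1/\nu. \tag{B.1}$$

**The leader grows at a polynomial rate.** Let $E$ be the total weight of errors, initially $p$. The leader has the largest value among the children, so

$$V_{h*}-V_h\ge\frac EZ(V_{h*}-g)\ge\frac{E\Delta}Z .$$

Using also $\sum_{\text{errors }a}w_a^2\le E^2$, we obtain

$$\frac{\mathrm d\log w}{\mathrm ds}\ge\frac wZ\,\frac{E\Delta}Z,\qquad \frac{\mathrm d\log E}{\mathrm ds}\ge-\frac{E\Delta}Z\ge-\Big(1+\frac1{\nu w}\Big)\frac{\mathrm d\log w}{\mathrm ds}.$$

In particular, $w\ge q_*\ge1/(2k)$, and (B.1) bounds $w/Z$ below by a positive constant. Integrating the second inequality gives $E\ge p(q_*/w)e^{-1/(\nu q_*)}$. Substitution in the first gives

$$\frac{\mathrm dw}{\mathrm ds}\ge\Big(\frac wZ\Big)^2E\beta\ge\frac{c_0p}w$$

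for a constant $c_0>0$. Thus $w^2\ge2c_0ps$, and (B.1) yields

$$1-\pi(*\mid h)\le\frac{C_0}{\sqrt{ps_h}}. \tag{B.2}$$

**Propagation along the response.** Let $h_i$ consist of the first $i$ leaders, and put $x_i=\sqrt{ps_{h_i}(t)}$. Integrating (B.2) over exposure gives $x_{i+1}^2\ge x_i^2-2C_0x_i$. This implies $x_{i+1}\ge x_i-2C_0$.

If $x_0\ge4C_0n$, then $x_i\ge x_0/2$ for all $i\le n$. Summing (B.2) bounds the probability of leaving the leader path within $n$ tokens by $2C_0n/x_0$. If $x_0<4C_0n$, the bound $4C_0n/x_0$ is trivial. Since $x_0=\sqrt{\lambda t/T}$, this proves (5.1). ∎
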